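# A Characterization of Completely Integral Polytopes and Completely Perfect $\{0,\pm1\}$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonempty polytope $P=\{x\mid \mathbf 0\le x\le \mathbf 1,\ Ax\le h\}$ is called *completely integral* if every solution of its defining system in self-adjoint operators is a compression of a solution in orthogonal projections. For scalar solutions this condition is ordinary integrality. We determine the completely integral polytopes for arbitrary real $A$ and $h$. They are the integral polytopes that can be built from a point, up to affine isomorphism, by repeatedly adding a variable $z$ with $0\le z\le u(x)$, where $u$ is affine and $\{0,1\}$-valued on the vertices. Every other polytope fails already for real $2\times2$ matrices, and for rational data the property can be tested in polynomial time. For full-dimensional generalized set-packing polytopes we express the answer in terms of bidirected graphs.

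## 1. Introduction

Let $A=(\alpha_{rv})$ be a real matrix with $n$ columns, and consider a nonempty polytope

$$P=\{x\mid x\in\mathbf R^n,\ \mathbf 0\le x\le \mathbf 1,\ Ax\le h\}. \tag{1.1}$$

If $A$ is a $\{0,\pm1\}$-matrix and $h_r$ is one minus the number of negative entries in row $r$, then $P$ is the *generalized set-packing polytope* $P(A)$. Such a matrix is *perfect* if $P(A)$ is integral. Perfect matrices were characterized by Conforti, Cornuéjols and De Francesco [4], Guenin [11], and Boros and Čepek [3]. Our starting point is the following characterization, which uses a bidirected graph $G_A^*$ recalled in Section 5.

**Theorem 1.1** (Ando [1]): *Let $A$ be a $\{0,\pm1\}$-matrix in the reduced form of* [1]. *Then $A$ is perfect exactly when $G_A^*$ is perfect and all its nontrivial strong bicliques occur among the rows of $A$.* □

Integrality can be read as a dilation property. If $x$ is a convex combination of integral points of $P$, then $x_v=\xi^{\mathsf T}X_v\xi$, where $\xi$ is a unit vector and the diagonal projections $X_v$ list those points. We ask when this remains true with operators in place of the numbers $x_v$.

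An *operator solution* of (1.1) is a tuple $X$ of self-adjoint operators on a complex Hilbert space such that

$$0\preceq X_v\preceq I\quad\text{for all }v,\qquad \sum_v\alpha_{rv}X_v\preceq h_rI\quad\text{for all }r. \tag{1.2}$$

Equivalently, $f(X)\succeq0$ for every affine function $f$ that is nonnegative on $P$. The solution is *integral* if every $X_v$ is a projection. For $P(A)$, an integral solution is a packing of subspaces: in each row the subspaces, complemented at the negative entries, are mutually orthogonal.

An operator solution $X'$ is a *dilation* of $X$ if $X_v=W^*X'_vW$ for all $v$, with a single isometry $W$. We call $P$ *completely integral* if every operator solution has an integral dilation. We call a $\{0,\pm1\}$-matrix $A$ *completely perfect* if $P(A)$ is completely integral. For such polytopes the semidefinite relaxation (1.2) is exact even with matrix weights: for Hermitian matrices $C_v$, the supremum of the top of the spectrum of $\sum_vC_v\otimes X_v$ is the same over integral solutions as over all solutions.

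Several parts of this question have been studied. If the projections are required to commute, only simplices qualify, by Fritz, Netzer and Thom [10]. De las Cuevas, Drescher and Netzer [6] proved that the Birkhoff polytope of order at least three is not completely integral. Anoussis, Chatzinikolaou and Todorov [2] studied the property for set-partitioning systems, under the name *dilating contextuality scenarios*, and characterized it by the equality of two operator systems. The obstruction caused by a fractional vertex appears in [15].

The purpose of this paper is to give a complete polyhedral answer for every system (1.1). Call an affine function *binary* on a polytope if it takes only the values $0$ and $1$ at the vertices. A *tower* is a polytope obtained from a point, up to affine isomorphism, by repeating the step

$$Q\ \longmapsto\ Q[u]=\{(x,z)\mid x\in Q,\ 0\le z\le u(x)\}, \tag{1.3}$$

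where $u\ne0$ is binary on $Q$. Our main theorem (Theorem 4.6) states that **$P$ is completely integral if and only if it is integral and is a tower.**

This characterization has three further features.

(i) Failure is always witnessed by real $2\times2$ matrices.

(ii) For rational data it can be tested in polynomial time. This covers packing, covering and partitioning systems alike.

(iii) When $P(A)$ is full-dimensional, it takes the form of Theorem 1.1, with *dismantlable* bidirected graphs in place of perfect ones (Theorem 5.3). For $\{0,1\}$-matrices these are the chordal graphs.

Necessity is the difficult direction. The hypothesis concerns only the coordinates, while the facets of $P$ may be arbitrary. We first deform pairs of vertices into $2\times2$ solutions that have only trivial dilations, and obtain a geometric property inherited by faces and vertex figures. We then show that this property forces a toric ring to be a complete intersection, and apply a theorem of Nakajima [14].

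Section 2 treats towers and proves sufficiency. Section 3 derives the inherited property. Section 4 proves the main theorem, and Section 5 applies it to $\{0,\pm1\}$-matrices.

## 2. Towers

### 2.1. Faces of towers

The vertices of $Q[u]$ are the points $(x,0)$ for vertices $x$ of $Q$, together with the points $(x,1)$ for those with $u(x)=1$. Each face of $Q[u]$ is a bottom copy or a top copy of a face $F$ of $Q$, or is $F[u]$. Each facet is defined by $z$, by $u-z$, or by a facet of $Q$.

By induction, faces and products of towers are towers, and every facet of a tower is defined by a binary function. Moreover, a tower of dimension $k$ has at most $2k$ facets. By a *square* we mean a face that is a parallelogram.

**Lemma 2.1:** *The following hold in every tower.*

(i) *A function $g$ on the vertices is affine if $g(x)+g(y)=g(x')+g(y')$ for each square with diagonals $xy$ and $x'y'$.*

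(ii) *If a binary facet-defining function $b$ equals $1$ on an edge, then the edge lies in a square.*

(Proof) We pass from $Q$ to $Q[u]$. Let $F$ be the face $u=1$ of $Q$. Each edge of $F$ gives a vertical square of $Q[u]$.

(i) By induction $g$ is affine on the bottom. The vertical squares and the connectivity of the graph of $F$ show that $g(x,1)-g(x,0)$ is constant on the vertices of $F$. Hence $g$ is affine.

(ii) If $b$ is $z$ or $u-z$, the edge lies over an edge of $F$, and hence in a vertical square. Otherwise $b$ defines a facet of $Q$, and induction handles edges in the bottom or the top. A vertical edge lies in a vertical square unless $F$ is a single vertex. In that case $b\ge u=z+(u-z)$, so $b$ cannot define a facet of $Q[u]$. □

### 2.2. Dilations over towers

**Lemma 2.2:** *Every operator solution of a tower has a dilation $X'$ such that $f(X')$ is a projection for every binary function $f$.*

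(Proof) The assertion is trivial for a point. Let $(X,Z)$ be an operator solution of $Q[u]$. By induction, choose a dilation $X'$ of $X$ with the stated property, and let $W$ be its isometry. Then $U=u(X')$ is a projection and $0\preceq Z\preceq W^*UW$.

By Douglas' factorization lemma [8], $Z^{1/2}=KUW$ for a contraction $K$. Thus $Y=UK^*KU$ satisfies $0\preceq Y\preceq U$ and $W^*YW=Z$. The usual Halmos dilation

$$Z'=\begin{pmatrix}Y&(Y-Y^2)^{1/2}\\ (Y-Y^2)^{1/2}&U-Y\end{pmatrix} \tag{2.1}$$

is a projection below $U\oplus U$. Hence $(X'\oplus X',Z')$ is a dilation of $(X,Z)$.

A binary function on $Q[u]$ has the form $f+cz$, where $f$ and $f+cu$ are binary on $Q$. In particular $c\in\{0,\pm1\}$. The case $c=0$ follows by induction. If $c=1$, then $f(X')$, $U$ and their sum are projections, so $f(X')U=0$. Therefore $f(X'\oplus X')+Z'$ is a projection. If $c=-1$, apply the same argument to $(f-u)+(u-z)$. □

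## 3. Rigid Points

By a *cone* we mean a pointed polyhedral cone $C$ with a fixed generator on each extreme ray. These generators are its *vertices*. Two vertices are *neighbors* if they span a two-dimensional face, called an *edge*. We identify a facet with a linear function on the span $\operatorname{lin}C$ that defines it and is nonnegative on $C$.

The smallest face containing vertices $x,y$ is denoted by $F(x,y)$. The *vertex figure* $C/v$ is the image of $C$ modulo $\mathbf Rv$. Its vertices are the images $\bar x$ of the neighbors $x$ of $v$.

A polytope is regarded as the cone with vertices $(1,x)$. Affine functions then become linear, and we write $t$ for the constant function $1$. A cone is a *tower* if a linear isomorphism preserving vertices takes it to the cone of a tower.

### 3.1. Deforming and lifting

A *matrix point* of $C$ is a symmetric $2\times2$ matrix $X$ with entries in $\operatorname{lin}C$ such that $b(X)\succeq0$ for each facet $b$. Here $b$ is applied entrywise. An example is the diagonal matrix $x\oplus y$ for vertices $x,y$. Put

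$$E(X)=\{\gamma\in(\operatorname{lin}C)^2\mid b(\gamma)\in\operatorname{range}b(X)\text{ for each facet }b\}. \tag{3.1}$$

We call $X$ *rigid* if $E(X)=\{X\xi\mid\xi\in\mathbf R^2\}$. This is a homogeneous form of the criterion for Arveson extreme points (see [9]).

The range condition in (3.1) extends to nonnegative combinations of facets. Consequently, the rigid points of a face $F$ are exactly the rigid points of $C$ with entries in $\operatorname{lin}F$.

**Lemma 3.1:** *Suppose $x\ne y$ and $F(x,y)=C$. Let $t$ be a linear function positive on the vertices, let $\beta\in\operatorname{lin}C$, and let $b_0$ be a facet with $b_0(x)=0$. For all small $\varepsilon>0$ there is a rigid point*

$$X^\varepsilon=\begin{pmatrix}x+\varepsilon^2z&\varepsilon\beta\\ \varepsilon\beta&y+\varepsilon^2z'\end{pmatrix}, \tag{3.2}$$

*where $z,z'\in\ker t$ remain bounded as $\varepsilon\to0$, and*

$$b_0(z)\,b_0(y+\varepsilon^2z')=b_0(\beta)^2. \tag{3.3}$$

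(Proof) Let $d=\dim C$. Let $B_x$ and $B_y$ be the sets of facets vanishing at $x$ and at $y$. They are disjoint, and each has rank $d-1$ on $\ker t$.

Choose a nonnegative combination $g$ of $B_x$ that lies neither in the cone generated by $B_x-\{b_0\}$ nor in the span of any $d-2$ members of $B_x$. For every vector $r$, the program

$$\min\{g(z)\mid z\in\ker t,\ b(z)\ge r_b\ (b\in B_x)\} \tag{3.4}$$

is feasible and bounded. The support of a dual optimum has rank $d-1$ and contains $b_0$. Thus the primal optimum $\zeta(r)$ is unique, and is tight for $d-1$ independent facets including $b_0$. It is a continuous piecewise linear function of $r$. Define $\zeta'$ in the same way for $B_y$.

On $(\ker t)^2$ consider the map

$$(z,z')\longmapsto\left(\zeta\Big(\Big(\frac{b(\beta)^2}{b(y+\varepsilon^2z')}\Big)_{b\in B_x}\Big),\ \zeta'\Big(\Big(\frac{b(\beta)^2}{b(x+\varepsilon^2z)}\Big)_{b\in B_y}\Big)\right).$$

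As $\varepsilon\to0$, it converges to a constant uniformly on bounded sets. For small $\varepsilon$ it therefore maps a fixed large ball into itself. Brouwer's theorem gives a fixed point, which we substitute into (3.2).

The constraints of the two programs give $b(X^\varepsilon)\succeq0$ for $b\in B_x\cup B_y$. For all other facets $b(X^\varepsilon)$ is positive definite. Equation (3.3) holds because $b_0$ is tight.

For a tight $b\in B_x$, the kernel of $b(X^\varepsilon)$ is spanned by a vector $(1,O(\varepsilon))$. Each $\gamma\in E(X^\varepsilon)$ thus satisfies $b(\gamma_1)+O(\varepsilon)b(\gamma_2)=0$. A tight $b\in B_y$ similarly gives $b(\gamma_2)+O(\varepsilon)b(\gamma_1)=0$. For small $\varepsilon$, at least $2d-2$ of these equations are independent. Hence $\dim E(X^\varepsilon)\le2$, and $X^\varepsilon$ is rigid. □

**Lemma 3.2:** *Let $x,y$ be distinct neighbors of $v$. A sequence of rigid points $Y_j$ of $C/v$ converging to $\bar x\oplus\bar y$ is the image of a sequence of rigid points $X_j$ of $C$ converging to $x\oplus y$.*

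(Proof) Choose symmetric matrices $X_j^0\to x\oplus y$ with images $Y_j$. Let $J$ be the set of facets positive at $v$, scaled so that $b(v)=1$. Choose a real symmetric matrix $S_j$ of minimum trace subject to

$$b(X_j^0)+S_j\succeq0\qquad(b\in J).$$

Then $X_j=X_j^0+vS_j$ is a matrix point of $C$.

Matrices $\delta_jI$ with $\delta_j\to0$ are feasible. Hence the $S_j$ are bounded, and any limit point $S$ satisfies $\operatorname{tr}S\le0$ and $b(x\oplus y)+S\succeq0$ for $b\in J$. Some member of $J$ vanishes at $x$, and some member vanishes at $y$. Both diagonal entries of $S$ are therefore zero, and then so is the off-diagonal entry. Thus $X_j\to x\oplus y$.

The ranges of $b(X_j)$, $b\in J$, contain no common nonzero vector $\eta$. Otherwise a small multiple of $\eta\eta^{\mathsf T}$ could be subtracted from $S_j$.

Now let $\gamma\in E(X_j)$. Its image lies in $E(Y_j)$, so $\gamma-X_j\xi=v\eta$ for some $\xi,\eta\in\mathbf R^2$. The vector $\eta$ belongs to all those ranges, and hence is zero. So $X_j$ is rigid. □

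### 3.2. Stiff cones

Call a cone *stiff* if the following hold for any two distinct vertices $x,y$.

(S1) $F(x,y)$ is a cube with $x$ and $y$ opposite. That is, there are $e_1,\dots,e_k$ such that $x,e_1,\dots,e_k$ are linearly independent, the vertices of $F(x,y)$ are all the sums $x+\sum_{i\in T}e_i$, and $y=x+\sum_{i=1}^ke_i$.

(S2) Every rigid point sufficiently close to $x\oplus y$ has its entries in $\operatorname{lin}F(x,y)$.

**Lemma 3.3:** *Suppose that every solution of* (1.2) *in real symmetric $2\times2$ matrices has an integral dilation. Then $P$ is integral and its cone is stiff.*

(Proof) Let $X$ be a rigid point with $t(X)=I$. Its coordinates form an operator solution. Take an integral dilation $X'$ with isometry $W$.

For $\eta$ orthogonal to the range of $W$, the linear map $f\mapsto W^*f(X')\eta$ defines an element $\gamma$ of the complexification of $(\operatorname{lin}C)^2$, where $C$ is the cone of $P$. If $b(X)\xi=0$ for a facet $b$, then $b(X')W\xi=0$ by positivity. Hence the real and imaginary parts of $\gamma$ belong to $E(X)$. Since $t(\gamma)=0$, rigidity gives $\gamma=0$.

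The range of $W$ is therefore invariant under $X'$. We conclude that

$$\text{every coordinate of a rigid point with }t(X)=I\text{ is a projection.} \tag{3.5}$$

For a vertex $x$, the point $x\oplus x$ is rigid. Thus $P$ is integral.

Next let $X$ be rigid and close to $x\oplus y$. Congruence by $t(X)^{-1/2}$ preserves rigidity and the span of the entries, so we may assume $t(X)=I$. Projections have integer traces, and (3.5) gives $\operatorname{tr}X=x+y$. If a facet $b$ vanishes at $x$ and $y$, then $b(X)\succeq0$ has trace zero, so $b(X)=0$. This proves (S2).

We prove (S1) by induction on the dimension of $F=F(x,y)$, viewed as a face of $P$. Complementing coordinates, assume $x=\mathbf0$. Let $L\subseteq\mathbf R^n$ be the span of $F$, which we identify with $\ker t$ in the span of the cone of $F$. All vectors of $L$ vanish outside the support of $y$.

Apply Lemma 3.1 in $F$ with $\beta\in L$. By (3.5), $z_v=\varepsilon^2z_v^2+\beta_v^2$ for every $v$. So $z$ converges to the coordinatewise square $\beta^2$. It follows that $\beta^2\in L$ and

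$$b_0(\beta^2)\,b_0(y)=b_0(\beta)^2 \tag{3.6}$$

for every facet $b_0$ of $F$ through $\mathbf0$.

Since $L$ is closed under squaring, it is a subalgebra of $\mathbf R^n$. It has a basis of $\{0,1\}$-vectors $e_1,\dots,e_k$ with disjoint supports and sum $y$. By (3.6), $b_0(e_j)\in\{0,b_0(y)\}$, so exactly one of these values is nonzero. The facets through $\mathbf0$ are therefore the $k$ coordinate functions of this basis.

Hence the neighbors of $\mathbf0$ in $F$ are the $e_j$. By symmetry, the neighbors of $y$ are the $y-e_j$. If $k\ge2$, then $F(\mathbf0,y-e_j)$ is the $j$-th facet through $\mathbf0$, and by induction it contains all partial sums of the $e_i$ with $i\ne j$. Thus $F$ contains every $\{0,1\}$-vector of $L$, which proves (S1). □

**Lemma 3.4:** *Faces and vertex figures of a stiff cone $C$ are stiff. Moreover, every square of $C/v$ is the image of a square of $C$ whose vertices are neighbors of $v$.*

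(Proof) The assertion for faces is immediate. Let $x,y$ be distinct neighbors of $v$, and let $\pi$ be the quotient map. Put $F=F(x,y)$ and $G=F(\bar x,\bar y)$. Clearly $\pi F\subseteq G$.

By Lemma 3.2 and (S2), rigid points close to $\bar x\oplus\bar y$ have entries in $\pi(\operatorname{lin}F)$. This proves (S2) for $C/v$. Applying it to the points that Lemma 3.1 provides in $G$, we also get

$$\pi(\operatorname{lin}F)=\operatorname{lin}G. \tag{3.7}$$

*Case 1: $v\in F$.* The cube $F$ has a vertex adjacent to two opposite vertices, so it is a square. By (3.7), $G$ is an edge.

*Case 2: $v\notin F$.* Now $\pi$ is injective on $\operatorname{lin}F$. We identify $F$ with its image, a full-dimensional subcone of $G$. With the notation of (S1), let $a_1,\dots,a_k$ be the facets of $F$ through $x$, scaled so that $a_i(e_j)=\delta_{ij}$.

A facet $b_0$ of $G$ through $x$ has the form $\sum_ic_ia_i$ with $c_i\ge0$. Apply Lemma 3.1 in $G$ with $\beta=e_j$. By Lemma 3.2 and (S2), $X^\varepsilon$ is a matrix point of $F$ for small $\varepsilon$. Hence $a_i(z)\ge0$ for all $i$, and $a_j(z)\ge1-o(1)$. Equation (3.3) now gives

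$$c_j^2\ge c_j\sum_ic_i.$$

Since this holds for every $j$, exactly one $c_j$ is nonzero.

The facets of $G$ through $x$ have rank $k$, so they are all of the $a_i$. The same argument applies at $y$. Thus every facet inequality of the cube $F$ is valid for $G$, and $G=F$. Each vertex of $F$ maps onto an extreme ray of $C/v$, and is therefore a neighbor of $v$.

In both cases (S1) holds. If $G$ is a square, Case 2 applies and proves the last assertion. □

## 4. Completely Integral Polytopes

We show by induction that every nonzero stiff cone is a tower. In dimension at most three, (S1) leaves only the cones of a point, a segment, a triangle and a square. All of these are towers.

In Sections 4.1 and 4.2, let $C$ be a stiff cone of dimension $d\ge4$. By Lemma 3.4 and induction, its nonzero proper faces and its vertex figures are towers.

### 4.1. Binary functions

**Lemma 4.1:** *There is a linear function $t$ equal to $1$ at all vertices of $C$.*

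(Proof) Fix a vertex $v$ and a linear function $g$ with $g(v)=1$. By Lemma 3.4, the function $\bar x\mapsto1-g(x)$ on the vertices of $C/v$ satisfies the hypothesis of Lemma 2.1(i). It is therefore linear. Adding it to $g$ gives a linear function $t_v$ equal to $1$ at $v$ and at all its neighbors.

A facet containing $v$ is a tower, and is spanned by $v$ and the neighbors of $v$ in it. Thus $t_v=1$ at all vertices of that facet. Since $d\ge4$, neighbors $v,w$ lie in two common facets, which together span $\operatorname{lin}C$. Hence $t_v=t_w$, and the lemma follows by connectivity. □

**Lemma 4.2:** *Let $u$ be a linear function that vanishes at a vertex $v$ and is binary on $C/v$. Suppose every edge of $C/v$ on which $u=1$ lies in a square. Then $u$ is binary on $C$. In particular, all facets of $C$ can be scaled to be binary.*

(Proof) By (S1), any other vertex has the form $a=v+\sum_i(x_i-v)$. Here the $x_i$ are neighbors of $v$, and any two of them are opposite in a square containing $v$.

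Suppose $u(x_i)=u(x_j)=1$ with $i\ne j$. The edge $\bar x_i\bar x_j$ then lies in a square of $C/v$. By Lemma 3.4, $x_i$ and $x_j$ are neighbors in $C$, a contradiction. Hence $u(a)\in\{0,1\}$. The last assertion follows from Lemma 2.1(ii). □

### 4.2. Relations among the facets

The following notation applies to any cone with binary facets. Let $N$ be the lattice generated by its vertices. Let $S$ be the monoid of linear functions taking nonnegative integer values at the vertices.

From a nonzero $u\in S$ we can subtract any facet that vanishes wherever $u$ does, and remain in $S$. Thus the facets generate $S$. Dually, from a nonzero point of $N$ in the cone we can subtract a vertex of its smallest face, and remain in the cone. Thus the vertices of a face $F$ generate $N\cap\operatorname{lin}F$. These facts are standard for compressed polytopes [16].

Introduce a variable $y_b$ of degree $b$ for each facet, and write the toric ring as

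$$R=\mathbf C[S]=\mathbf C[y_b\mid b\text{ a facet}]/\mathcal I.$$

The degrees of the members of a minimal binomial generating set of $\mathcal I$ are the *Betti degrees*. For a cone of dimension $d$ with $m$ facets, $\mathcal I$ has height $m-d$. The ring $R$ is a *complete intersection* if $m-d$ elements generate $\mathcal I$.

We use two standard identifications. The parts of $R$ and $\mathcal I$ in degrees vanishing at $v$ are the ring and ideal of the vertex figure at $v$. Also, $R[y_b^{-1}]$ is a Laurent polynomial ring over the ring of the facet $b$.

**Theorem 4.3** (Nakajima [14]; see [5, Lemma 4.6 and Theorem 4.7]): *The toric ring of a full-dimensional pointed rational cone is a complete intersection if and only if the cone is lattice equivalent to the cone of a polytope built from a point by steps* (1.3), *where $u$ may be any nonzero integral affine function that is nonnegative on $Q$.* □

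If the facets are binary, then the last function $u$ is binary, because $z$ is a primitive facet function. Passing to the facet $z=0$ gives the same conclusion for each earlier step. Hence *a cone with binary facets is a tower if and only if its ring is a complete intersection.*

We return to $C$. Note that $t-b\in S$ for every facet $b$. For $u\in t+S$, let $H_u$ be the graph on the facets in which $b$ and $b'$ are joined when $u-b-b'\in S$. If $H_u$ is connected, any two monomials of degree $u$ are linked by a sequence of such monomials in which consecutive ones share a variable. In that case $u$ is not a Betti degree.

**Lemma 4.4:** *Every Betti degree $u$ of $C$ is binary.*

(Proof) Suppose first that $u$ is positive at all vertices, so that $u\in t+S$. If $u\ne t$, choose a facet $b_0$ with $u-t-b_0\in S$. It is joined to every other facet in $H_u$, a contradiction. Thus $u=t$.

Otherwise $u$ vanishes at a vertex $v$, and is a Betti degree of the tower $C/v$. Fix an edge of this tower. On the toric variety of $C/v$, consider the point with $y_b=1$ if $b$ vanishes on the edge, and $y_b=0$ otherwise. This point is smooth, since the ends of the edge form part of a lattice basis.

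The variety is a complete intersection. By the Jacobian criterion, every member of a minimal generating set has nonzero differential at this point. A binomial generator of degree $u$ therefore has a monomial with at most one vanishing factor, counted with multiplicity.

It follows that on each edge of $C/v$, the function $u$ either vanishes or agrees with a facet. Lemmas 2.1(ii) and 4.2 show that $u$ is binary on $C$. □

**Lemma 4.5:** *The cone $C$ is a tower.*

(Proof) *Case 1: $H_t$ has $k\ge2$ components.* Each monomial of degree $t$ has its variables in one component, and every component supports such a monomial. For the $j$-th component, fix a formal sum $t_j$ of its facets that represents $t$.

If $u\ne t$ is a Betti degree, Lemma 4.4 gives a facet $b_0$ with $t-u-b_0\in S$. All facets occurring in monomials of degree $u$ then lie in the component of $b_0$. Consequently, all linear relations among the facets follow from relations within components and the equations $t_1=\dots=t_k$.

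Using the facets as coordinates, the polytope $C\cap\{t=1\}$ is therefore a product of $k$ polytopes. No factor is a point, since no facet function is constant. Each factor is thus isomorphic to a proper face, and is a tower. Hence $C$ is a tower.

*Case 2: $H_t$ is connected.* Then $t$ is not a Betti degree. Let $\mathcal I$ have $m-d+\delta$ minimal generators. By Theorem 4.3 it suffices to prove $\delta=0$.

Fix a facet $b$, and let $\mathfrak p$ be the ideal generated by all variables other than $y_b$. Since $b$ is extreme in $S$, we have $\mathcal I\subseteq\mathfrak p$. The graded $\mathbf C[y_b]$-module

$$M_b=\mathcal I/\mathfrak p\mathcal I$$

is a direct sum of $m-d+\delta$ graded cyclic modules, generated in the Betti degrees.

The facet $b$ is a tower, so $R[y_b^{-1}]$ is locally a complete intersection. Hence $\mathcal I_{\mathfrak p}$ has exactly $m-d$ minimal generators, which means that $M_b$ has rank $m-d$. Exactly $\delta$ of the cyclic summands are therefore torsion.

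Let $u$ be the degree of the generator of a torsion summand. Suppose $u$ and $b$ both vanish at a vertex $v$. The summand then lies in the corresponding module for $C/v$. The ideal $\mathcal J$ of that tower is generated by a regular sequence, so $\mathcal J/\mathcal J^2$ is free over its toric ring. Setting all variables other than $y_b$ to zero shows that the module for $C/v$ is free over $\mathbf C[y_b]$, a contradiction.

Thus $u+b$ is positive at every vertex. Together with Lemma 4.4, this shows that both terms of

$$b=(t-u)+(u+b-t) \tag{4.1}$$

belong to $S$. Since $b$ is primitive and extreme, and $u\ne t$, we obtain $u=t-b$.

For each of the $m$ facets $b$, there are consequently at least $\delta$ minimal generators of degree $t-b$. These degrees are distinct, so

$$m\delta\le m-d+\delta.$$

As $d>1$, this forces $\delta=0$. □

### 4.3. The characterization

We can now prove the main theorem.

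**Theorem 4.6:** *For any nonempty polytope $P$ of the form* (1.1), *the following are equivalent.*

(i) *$P$ is completely integral.*

(ii) *Every solution of* (1.2) *in real symmetric $2\times2$ matrices has an integral dilation.*

(iii) *$P$ is integral and is a tower.*

(Proof) Clearly (i) implies (ii). Under (ii), Lemma 3.3 shows that $P$ is integral and that its cone is stiff. The induction completed in Lemma 4.5 gives (iii). Under (iii), every coordinate is binary on $P$, so Lemma 2.2 gives (i). □

**Corollary 4.7:** *For rational $A$ and $h$, complete integrality can be decided in polynomial time.*

(Proof) Start with $P_k=P$, where $k=\dim P$. Given $P_j$ with $j\ge1$, use linear programming to find its affine hull and facets, and scale each facet function to have maximum $1$.

Search for two facets $z_j,z'_j$ and a nonzero direction $e_j$ parallel to all the other facets. Reject if there are none. Otherwise scale $e_j$ so that $z_j$ increases by $1$ along it, and continue with $P_{j-1}=P_j\cap\{z_j=0\}$. The process ends at a vertex $p$.

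Accept if $p$ and all $e_j$ are integral and, for each $j$, the function $z'_j$ is integral at $p$, changes by integers along $e_1,\dots,e_{j-1}$, and decreases by $1$ along $e_j$.

If $P$ is an integral tower, so is each $P_j$. Then the search succeeds, all facets are binary, and $e_j$ is an edge vector leading from a vertex with $(z_j,z_j')=(0,1)$ to one with $(z_j,z_j')=(1,0)$. So we accept.

Conversely, suppose we accept. Inductively, the vertices of $P_{j-1}$ lie in $p+\sum_{i<j}\mathbf Ze_i$. The restriction $u$ of $z'_j$ to $P_{j-1}$ is then binary, and $P_j=P_{j-1}[u]$ with vertical direction $e_j$. Thus $P$ is an integral tower.

Each $P_j$ is a face of the original polytope, so all numbers involved have polynomial size. □

For example, the Birkhoff polytope of order three has dimension four and nine facets, so it is not a tower. It is a face of every larger Birkhoff polytope, which recovers [6, Theorem 16]. More generally, Corollary 4.7 decides which contextuality scenarios are dilating in the sense of [2].

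## 5. Completely Perfect $\{0,\pm1\}$-Matrices

### 5.1. Bidirected graphs

We describe bidirected graphs on a vertex set $V$ through their *literals* $x_v$ and $1-x_v$. An *arc* is a pair $\{\ell,\ell'\}$ of literals of distinct vertices, and represents the inequality $\ell+\ell'\le1$. Let $P_I(G)$ be the convex hull of the $\{0,1\}$-solutions of $G$.

Write $\ell<\ell'$ if $\{\ell,1-\ell'\}$ is an arc. The graph is *closed* if $<$ is a strict partial order. For a $\{0,\pm1\}$-matrix $A$, the graph $G_A$ joins any two literals occurring in a common row, and $G_A^*$ is its transitive closure.

A *biclique* is a set $K$ of pairwise joined literals. It is *nontrivial* if $|K|\ge2$. It is *strong* if there is no further vertex $v$ such that every member of $K$ is joined to a literal of $v$. Johnson and Padberg [12] proved that, for closed $G$, the polytope $P_I(G)$ is full-dimensional and every strong biclique defines a facet $\sum_{\ell\in K}\ell\le1$.

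Let $G$ be closed. Any set of literals of distinct vertices that contains no arc can be made true by a solution. Indeed, if both literals of a further vertex were joined to the set, transitivity would give an arc within the set. In particular, two vertices are adjacent exactly when some pair of values for them occurs in no solution. Also, $P_I(G-v)$ is the coordinate projection of $P_I(G)$.

Let $N(\ell)$ be the set of literals joined to $\ell$, and let $M(\ell)$ be the set of its maximal elements. Call $v$ *simplicial* if both $M(x_v)$ and $M(1-x_v)$ are bicliques, possibly empty. Call a closed graph *dismantlable* if it can be emptied by successively deleting simplicial vertices.

**Lemma 5.1:** *Let $\ell$ be a literal of a vertex $v$ of a closed graph $G$. Exactly one facet of $P_I(G)$ bounds $\ell$ from above if and only if $M(\ell)$ is a biclique. That facet is then $\ell+\sum_{r\in M(\ell)}r\le1$.*

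(Proof) Over a solution of $G-v$, the largest possible value of $\ell$ is $g=1-\max_{r\in N(\ell)}r$, with an empty maximum equal to $0$. There is just one upper facet exactly when $g$ is affine on these solutions. If $M(\ell)$ is a biclique, then $g=1-\sum_{r\in M(\ell)}r$.

Otherwise take distinct $p,q\in M(\ell)$ that are not joined. The literals of $N(\ell)$ can all be false together, and the literals above $p$ or $q$ can all be true together. By maximality, no literal strictly above $p$ or $q$ is equal to or below a member of $N(\ell)$. Hence some solution of $G-v$ makes $N(\ell)$ false and all literals strictly above $p$ or $q$ true.

In this solution $p$ and $q$ can be switched independently. On the resulting parallelogram $g$ takes the values $1,0,0,0$, so it is not affine. □

The next lemma follows the pattern of Dirac's theorem for chordal graphs [7]. A *clique* is a set of pairwise adjacent vertices.

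**Lemma 5.2:** *If $G$ is closed, $P_I(G)$ is a tower, and $K\ne V$ is a clique, then $G$ has a simplicial vertex outside $K$.*

(Proof) Suppose first that $V$ is a clique. Distinct members of any $M(\ell)$ are incomparable and can both be false, so they must be joined. Thus every vertex is simplicial. We now assume that $V$ is not a clique, and use induction on $|V|$.

Write $P_I(G)=Q[u]$, with vertical direction $e$ and facets $z$ and $z'=u-z$. Let $D$ be the set of literals that increase by $1$ along $e$. Choose a minimal $\ell\in D$ and a maximal $1-\ell'\in D$ with $\ell\le1-\ell'$. Let $v$ be the vertex of $\ell$.

If $a$ is a solution with $z(a)=1$, then $a-e$ is also a solution. Hence $\ell(a)=1$, and by minimality all literals strictly below $\ell$ are false at $a$. We may therefore switch $\ell$ to $0$ in $a$.

It follows that a binary facet $b$ bounding $\ell$ from below equals $1$ at every such $a$. So $b\ge z$, and hence $b=z$. By Lemma 5.1 and symmetry,

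$$z=\ell-\sum_{r\in M(1-\ell)}r,\qquad z'=\ell'-\sum_{r\in M(1-\ell')}r. \tag{5.1}$$

Since $\ell+\ell'\le1$, the vertices occurring in (5.1) form a clique $Z$.

Deleting the coordinate $v$ maps the facet $z=0$ isomorphically onto $P_I(G-v)$, which is therefore a tower. Facets other than $z,z'$ give distinct facets of $P_I(G-v)$, with unchanged coefficients outside $Z$. By Lemma 5.1, a simplicial vertex of $G-v$ outside $Z$ is simplicial in $G$. Induction with the clique $Z-\{v\}$ thus gives a simplicial vertex $w$ of $G$.

If $w\notin K$, we are done. Otherwise repeat the argument with $e$ the unit vector of $w$ and with the two facets involving $x_w$, so that $v=w$. Every vertex of $K-\{w\}$ has a literal equal to or below a member of the biclique $M(x_w)\cup M(1-x_w)$. Hence $K\cup Z$ is now a clique. Induction with $(K\cup Z)-\{w\}$ gives the required vertex. □

### 5.2. The analogue of Theorem 1.1

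**Theorem 5.3:** *Let $A$ be a $\{0,\pm1\}$-matrix such that $P(A)$ is full-dimensional. Then $A$ is completely perfect if and only if the following two conditions hold.*

(i) *$G_A^*$ is closed and dismantlable.*

(ii) *Every nontrivial strong biclique of $G_A^*$ occurs as a row of $A$.*

(Proof) Put $G=G_A^*$. Its solutions are the integral points of $P(A)$. If $G$ is closed and $v$ is simplicial, Lemma 5.1 shows that $P_I(G)$ is obtained from $P_I(G-v)$ by adding

$$\sum_{r\in M(1-x_v)}r\ \le\ x_v\ \le\ 1-\sum_{r\in M(x_v)}r. \tag{5.2}$$

Up to affine isomorphism, this is a step (1.3).

Suppose $A$ is completely perfect. By Theorem 4.6, $P(A)=P_I(G)$ is a tower. Full-dimensionality excludes chains from $\ell$ to $\ell$ or to $1-\ell$, so $G$ is closed. Lemma 5.2 gives a simplicial vertex $v$. By (5.2), $P_I(G-v)$ is isomorphic to a facet and is again a tower. Repeating this proves (i). Condition (ii) holds because strong bicliques define facets.

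Conversely, under (i), the steps (5.2) show that $P_I(G)$ is a tower described by biclique inequalities. The inequality of a biclique that is not strong is the sum of two biclique inequalities involving a further vertex, so it is not a facet. Condition (ii) therefore gives $P(A)=P_I(G)$, and Theorem 4.6 applies. □

For an ordinary graph, our simplicial vertices are the usual ones. For the inequalities of a partial order, $M(1-x_v)$ and $M(x_v)$ correspond to the lower and upper covers of $v$. We obtain the following.

**Corollary 5.4:**

(i) *A $\{0,1\}$-matrix is completely perfect if and only if its graph is chordal and every maximal clique with at least two vertices occurs as a row.*

(ii) *The order polytope of a finite poset is completely integral if and only if the poset can be emptied by successively deleting an element with at most one lower cover and at most one upper cover.* □

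The posets in (ii) are those that become dismantlable lattices (see [13]) when a least and a greatest element are adjoined.

## References

[1] K. Ando: A characterization of perfect $\{0,\pm1\}$-matrices. Report No. 715, Institute of Policy and Planning Sciences, University of Tsukuba (1997).

[2] M. Anoussis, A. Chatzinikolaou and I. G. Todorov: Operator systems, contextuality and non-locality. arXiv:2405.11152 (2024).

[3] E. Boros and O. Čepek: On perfect $0,\pm1$ matrices. *Discrete Mathematics* **165–166** (1997) 81–100.

[4] M. Conforti, G. Cornuéjols and C. De Francesco: Perfect $0,\pm1$ matrices. *Linear Algebra and its Applications* **253** (1997) 299–309.

[5] D. I. Dais, C. Haase and G. M. Ziegler: All toric l.c.i.-singularities admit projective crepant resolutions. arXiv:math/9812025 (1998).

[6] G. De las Cuevas, T. Drescher and T. Netzer: Quantum magic squares: dilations and their limitations. *Journal of Mathematical Physics* **61** (2020) 111704; arXiv:1912.07332.

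[7] G. A. Dirac: On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* **25** (1961) 71–76.

[8] R. G. Douglas: On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society* **17** (1966) 413–415.

[9] E. Evert, J. W. Helton, I. Klep and S. McCullough: Extreme points of matrix convex sets, free spectrahedra, and dilation theory. *Journal of Geometric Analysis* **28** (2018) 1373–1408.

[10] T. Fritz, T. Netzer and A. Thom: Spectrahedral containment and operator systems with finite-dimensional realization. *SIAM Journal on Applied Algebra and Geometry* **1** (2017) 556–574.

[11] B. Guenin: Perfect and ideal $0,\pm1$ matrices. *Mathematics of Operations Research* **23** (1998) 322–338.

[12] E. L. Johnson and M. W. Padberg: Degree-two inequalities, clique facets, and biperfect graphs. *Annals of Discrete Mathematics* **16** (1982) 169–187.

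[13] D. Kelly and I. Rival: Crowns, fences, and dismantlable lattices. *Canadian Journal of Mathematics* **26** (1974) 1257–1271.

[14] H. Nakajima: Affine torus embeddings which are complete intersections. *Tôhoku Mathematical Journal* **38** (1986) 85–98.

[15] Sujan V. K. and R. Kunjwal: No-go theorem for quantum realization of extremal correlations. arXiv:2509.14879 (2025).

[16] S. Sullivant: Compressed polytopes and statistical disclosure limitation. *Tohoku Mathematical Journal* **58** (2006) 433–445.
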